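# m-sophistication and the error of the monotone coding theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta(x)$ be the difference between the monotone complexity of a binary string $x$ and minus the logarithm of its a priori probability $M(x)$. Let $k(x)$ be the analogue for $M$ of Bauwens' $m$-sophistication. It is shown that $\Delta(x)\leqslant 3\log k(x)+O(\log\log k(x))$ for all $x$, without conditioning on the length. Consequently, along a priori almost every infinite sequence, the error at length $n$ is at most $(3+o(1))\log bb(n)$, where $bb$ is the inverse Busy Beaver function. Conversely, for every $\varepsilon>0$ some probabilistic algorithm prints, with probability at least $1-\varepsilon$, a sequence on which the error is at least $(1/3-o(1))\log bb(n)$ for infinitely many $n$. Hence the largest growth rate of the error that occurs with positive a priori probability is determined within a constant factor.

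## Introduction

Data that arrive bit by bit can be measured by their shortest program, which gives the monotone complexity $Km$, or by the weight of all their programs, which gives the a priori probability $M$. Levin [7] conjectured that the error $\Delta=Km+\log M$ is bounded. Gács [5] refuted this, and Day [4] found binary strings of length $n$ with an error of order $\log\log n$. These results lead to two questions.

- Which property of a string is responsible for the error? Bauwens [2] introduced $m$-sophistication, which counts the bits of Halting information needed to approximate the universal probability of a string. He showed that large values are rare. He also reported that, when the length is given, this quantity bounds the error of the online coding theorem of [3]. A monotone machine is not given the length. Its programs for all prefixes of all sequences must be compatible with each other.
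- How large is the error on data that a random process can produce? It is bounded on sequences that are random for a computable measure [7]. For a priori almost all sequences, Gács [5] obtained a bound that grows more slowly than every unbounded non-decreasing computable function. Whether a constant suffices is asked in [5,8].

*Overview and results.* Both questions are answered within constant factors. Section 1 defines $M$-sophistication and shows that along almost every sequence it is of order $bb(n)$. Section 2 shows that the error is at most logarithmic in the $M$-sophistication (Theorem 1). The direct argument, which puts the Halting information in the program, only gives a linear bound. Section 3 shows that the logarithmic error is attained by a probabilistic algorithm (Theorem 2). Together these results give

$$\frac13\ \leqslant\ \operatorname*{ess\,sup}_{\alpha}\ \limsup_{n\to\infty}\frac{\Delta(\alpha^n)}{\log bb(n)}\ \leqslant\ 3,$$

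where the essential supremum refers to a priori probability. The exact constant is not determined, and online coding with side information is not treated.

Several ingredients are borrowed. The cutting of an enumeration into dyadic blocks underlies the near sufficient statistics of [2,6]. The upper bound uses Kraft–Chaitin allocation at many places in a tree, as in [1]. The lower bound uses the idea of Gács [5] of adding mass in small portions while watching which intervals the machine keeps in reserve. Holding back a small part of the mass goes back to V'yugin [11], see also [9].

*Definitions and notation.* Background can be found in [8,10]. The length of $x$ is $l(x)$, and $\alpha^n$ is the prefix of length $n$ of $\alpha\in2^\omega$. The notation $x\preceq y$ means that $y$ extends $x$, and $x\prec y$ that it does so properly. Two strings are comparable if one extends the other. Logarithms are binary, and $\leqslant^+$ is inequality up to an additive constant.

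A semimeasure is a function $P$ from strings to $[0,1]$ with $P(x)\geqslant P(x0)+P(x1)$. Let $M$ be a universal lower semicomputable semimeasure. Fix a computable non-decreasing sequence of rational semimeasures $M_t$ with limit $M$, such that $M_0=0$ and $M_t(x)=0$ for $l(x)>t$. The formula

$$\overline M(x)=\lim_{n\to\infty}\sum\{M(y):y\succeq x,\ l(y)=n\}$$

defines a finite measure on $2^\omega$. "Almost all sequences" refers to this measure. It dominates, up to a constant factor, the distribution of the infinite outputs of any probabilistic algorithm.

Let $\Phi$ be an optimal prefix-free machine with outputs in $\omega$, and let $K$ be prefix complexity. Put

$$BB(k)=\max\{\Phi(p):l(p)\leqslant k\},\qquad bb(n)=\min\{k:n\leqslant BB(k)\},$$

with $\max\emptyset=0$. Thus $bb(n)\leqslant K(N)$ whenever $n\leqslant N$.

*Monotone complexity and its properties.* Lebesgue measure is written $|\cdot|$. A *cell* is an interval $[a2^{-i},(a+1)2^{-i})$ with integers $a,i$, and its *size* is $2^{-i}$. Programs of $i$ bits are identified with the cells of size $2^{-i}$ in $[0,1)$.

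A monotone machine is a computably enumerable set of pairs $(J,x)$, with $J\subseteq[0,1)$ a cell, such that pairs with intersecting cells have comparable strings. A cell $J$ is a *program for* $x$ if $J\subseteq J'$ and $x\preceq x'$ for some pair $(J',x')$. For a fixed optimal machine, let

$$Km(x)=\min\{-\log|J|:J\text{ is a program for }x\},\qquad \Delta(x)=Km(x)+\log M(x).$$

Let $A(x)$ be the union of the programs for $x$. The sets $A(x)$ and $A(y)$ are disjoint for incomparable $x,y$. Hence $|A(x)|$ is a lower semicomputable semimeasure, and $0\leqslant^+\Delta(x)$.

## 1 $M$-sophistication and the Busy Beaver function

**Definition 1.** *The $M$-sophistication of $x$ is*

$$k(x)=\min\{k\geqslant4:M_{BB(k)}(x)\geqslant M(x)/2\}.$$

This follows the definition of $(m,m)$-sophistication in [2], with $M$ in place of the discrete semimeasure $m$. In [2] the time scale is given by the convergence times $t_k$ of a Halting probability. By [2, Lemma 3], $BB(k-c)\leqslant t_k\leqslant BB(k+2\log k+c)$ for some constant $c$. The choice of scale therefore changes $\log k(x)$ by at most a constant.

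**Lemma 1.** *For all $x$: $bb(l(x))\leqslant k(x)$. For almost all $\alpha$ and all large enough $n$: $k(\alpha^n)\leqslant3\,bb(n)$.*

*Proof.* The first claim holds because $M_t(x)>0$ requires $t\geqslant l(x)$.

For the second claim, fix $i$ and let $N=BB(i)$. Let $t$ be such that

$$\sum_{l(y)=N}\big(M(y)-M_t(y)\big)\leqslant2^{-i}.$$

Such a $t$ is computed from $i$, a shortest program for $N$, and the $i$-bit integer $\lceil2^i\sum_{l(y)=N}M(y)\rceil-1$. Hence $K(t)\leqslant 2i+O(\log i)$, and $t\leqslant BB(3i)$ for large $i$.

For $l(x)\leqslant N$, let $e(x)$ be the part of the displayed sum that comes from extensions of $x$. Then $\overline M(x)\leqslant M_t(x)+e(x)$. So $M_t(x)<\frac34\overline M(x)$ implies $\overline M(x)\leqslant4e(x)$. Summing over the minimal such $x$ shows that the sequences with such a prefix have measure at most $4\cdot2^{-i}$. By the Borel–Cantelli lemma, for almost all $\alpha$ and large $n$,

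$$M_{BB(3bb(n))}(\alpha^n)\geqslant\tfrac34\overline M(\alpha^n).$$

Finally, $M(\alpha^n)/\overline M(\alpha^n)-1$ is a non-negative supermartingale for $\overline M$ whose integrals tend to $0$. It therefore tends to $0$ almost everywhere, and the claim follows. □

## 2 $M$-sophistication and the coding theorem

Given a program for $BB(k)$, the semimeasure $M_{BB(k)}$ is a finite object, and arithmetic coding gives $\Delta(x)\leqslant^+k(x)$. This amounts to building a separate code for each of up to $2^k$ guesses for $BB(k)$. The next proposition allows the guesses to share one code.

**Proposition 1.** *Let $k\geqslant1$. Suppose that an algorithm enumerates rational semimeasures $0=P_0\leqslant P_1\leqslant\dots\leqslant P_I$, each given as a finite table, with $I\leqslant2^k$. It need not announce which one is the last. Uniformly in $k$ and the algorithm, there is a monotone machine on which every $x$ with $P_i(x)>P_{i-1}(x)$ has a program of at most*

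$$-\log\big(P_i(x)-P_{i-1}(x)\big)+\log(k+8)+2$$

*bits.*

The proof is in the appendix. The difficulty is that $P_i-P_{i-1}$ need not be a semimeasure: the same mass can move further down the tree in every round.

**Theorem 1.** *For all $x$ and all $k\geqslant4$:*

$$Km(x)\leqslant^+-\log M_{BB(k)}(x)+3\log k+2\log\log k.$$

*In particular, $\Delta(x)\leqslant^+3\log k(x)+2\log\log k(x)$.*

*Proof.* By rounding up, $k$ can be assumed to be a power of two. Then $K(k)\leqslant^+2\log\log k$.

Run $\Phi$ on all programs of length at most $k$. The number $I$ of halting programs is at most $2^k$. Put $P_0=0$. When the $i$-th program halts, put $P_i=M_b$, where $b$ is the largest output so far. Then $P_I=M_{BB(k)}$.

For each $j\in\{0,\dots,k\}$, apply Proposition 1 to the subsequence $P_0,P_{2^j},P_{2\cdot2^j},\dots$. The binary expansion of $I$ divides $(0,I]$ into at most $k+1$ blocks of the form $(a2^j,(a+1)2^j]$. Over one of these blocks, the value at $x$ increases by at least $P_I(x)/(k+1)$. On the machine for that $j$, the string $x$ has a program of length

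$$-\log P_I(x)+2\log k+O(1).$$

A prefix-free description of $(k,j)$ adds $\log k+2\log\log k+O(1)$ bits. □

Lemma 1 and Theorem 1 give:

**Corollary 1.** *For almost all $\alpha$:*

$$\Delta(\alpha^n)\leqslant3\log bb(n)+O(\log\log bb(n))\qquad(n\to\infty).$$

## 3 Random generation of a large error

**Theorem 2.** *For every $\varepsilon>0$ there is a probabilistic algorithm that, with probability at least $1-\varepsilon$, prints an infinite sequence $\alpha$ with*

$$\limsup_{n\to\infty}\frac{\Delta(\alpha^n)}{\log bb(n)}\geqslant\frac13.$$

The idea is as follows. Let $\nu(v)$ be the probability that the output extends $v$. The algorithm tries to make $|A(v)|/\nu(v)$ large, which is possible only for a small part of the mass. To raise this ratio by one level, mass is sent to $v$ in many portions, and each portion forces the previous level. Then one large cell is requested for $v$. This adds measure to $A(v)$, unless the machine has packed the programs for the portions into one cell.

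To pack them, the machine must keep partly filled cells in reserve. The algorithm places many such strings $v$ below one another, so that for lack of room their reserved cells must be nested. Filling an outer cell then spoils inner ones.

*Particles.* A *vertex* is a finite sequence of natural numbers. It is identified with a binary string by writing $i$ as $0^i1$, which preserves comparability and incomparability. A *new child* of a vertex is obtained by appending a number that has not been used before.

The construction proceeds in computable steps. At each step the sample space $[0,1)$ is divided into finitely many rational intervals, called *particles*. The *mass* of a particle is its length. Each particle is located at a vertex. It can move to an extension of that vertex, and it can be split into parts that inherit its location and state. Initially there is one particle, at the empty vertex.

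The algorithm picks a uniformly random point and prints the location of the particle that contains it. Let $\nu(x)$ be the mass that ever reaches an extension of $x$. This is a lower semicomputable semimeasure, so

$$-\log M(x)\leqslant^+-\log\nu(x).\tag{1}$$

For each $g\geqslant1$ there is a *game*, whose goal is an error of $g-O(1)$. Its parameters are

$$\theta=2^{-g-5},\qquad D=g^2/\theta,\qquad r=D^2,\qquad B=D^{12},\qquad n_c=B^{2(r-c)}\quad(0\leqslant c\leqslant r).$$

*Projects.* A *project* of level $j\in\{1,\dots,D\}$ consists of a vertex $v$, a weight $w$, and a set $F\subseteq A(v)$. The set $F$ is a finite union of rational intervals and is initially empty. Let $\ell$ be the power of two with

$$16\theta D^3w<\ell\leqslant32\theta D^3w.$$

A cell $Q$ of size $\ell$ is *heavy* if $|Q\cap F|\geqslant\ell/4$. It is *spoiled* if it meets $A(x)$ for some $x$ incomparable with $v$. Some heavy cells will be crossed out, and $L(v)$ denotes the union of the remaining ones.

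To *feed* the project means to move $D$ particles of mass $w$ to a new child $v^+$ of $v$. A project can *advance* in two ways.

- (a) If a cell of $L(v)$ is spoiled, cross it out.
- (b) If the project has been fed and has not advanced since, and $|A(v^+)\setminus L(v)|>(j-3)\theta Dw$, add to $F$ a subset of $A(v^+)\setminus L(v)$ of measure $\max(0,j-3)\,\theta Dw$.

If either condition holds, this is seen after finitely many pairs of the machine have been enumerated.

*Procedures.* A *run* of game $g$ is a call of $\mathrm{Force}(D)$. A particle that returns from this call does nothing more in the run.

**Force$(j)$.** For $j=0$, return at once. For $j>0$, call $\mathrm{Build}(j,r)$. A particle that returns from it will be located at a project $v$ that has advanced $r$ times. It *requests* a program of size $\ell$ for $v$, and starts a run of game $g+1$. If such a program is ever found, the request is *granted*. The run of game $g+1$ and all runs inside it are then *aborted*, and all parts of the particle return from $\mathrm{Force}(j)$.

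**Build$(j,0)$.** The particle is split into parts of equal mass $w$. There are $n_c$ *messengers of rank* $c$ for each $c\leqslant r$, and $Dn_c/B$ *feeders of rank* $c$ for each $c<r$. Take $n_0$ new children of its location as projects of level $j$ and weight $w$. These projects and particles form a *unit* of rank $0$. One messenger of rank $0$ moves to each project and returns. The other particles *wait*.

**Build$(j,c+1)$.** The particle begins an *attempt*. It moves to a new child, the *root* of the attempt, and calls $\mathrm{Build}(j,c)$ successively $D^6$ times. Then it *restarts*, that is, it begins a new attempt within the same call.

Apart from aborts, particles leave a call of $\mathrm{Build}(j,c)$ only when a unit of level $j$ created inside it reaches rank $c$. The messengers of rank $c$ then return. For $c<r$, the unit and its waiting particles also leave the call, and are *received* by the attempt that made it.

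It remains to say what an attempt of $\mathrm{Build}(j,c+1)$, of mass $\mu$, does with the units it receives. Such a unit has $n_c$ projects. Its *weight* is $n_cw$, which is the mass of its messengers of rank $c$. Within the attempt, the weight of a unit and the sets $L(v)$ always refer to the moment of reception.

A received project $v$ of weight $w$ is *covered* once the sets $L(z)$, for the projects $z\succ v$ received by this attempt so far, contain $L(v)$ except for a set of measure at most $\theta w$. Until it is closed, the attempt applies the following rules.

1. *Feeding.* As soon as $n_c/B$ projects of a received, not yet promoted unit are covered, that many are fed by its feeders of rank $c$. This happens at most once for the unit in this attempt. Each feeder calls $\mathrm{Force}(j-1)$ on behalf of the attempt, and restarts if it returns.
2. *Promotion.* As soon as $n_{c+1}$ projects of such a unit are seen to admit an advance, that many make one advance each, and the other projects are dropped. The unit now has rank $c+1$. Its unused feeders of rank $c$ restart. One messenger of rank $c+1$ moves to each remaining project and returns from $\mathrm{Build}(j,c+1)$.
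3. *Closing.* As soon as the promoted units have total weight at least $\mu/B^2$, the attempt is *closed*. All waiting particles of its other units restart. So do those of units that it receives later.

In these rules, restarts take place in the call to which the attempt belongs. At each step of the construction, one more pair of the machine is enumerated, each active particle executes one instruction, and the rules that have become applicable are applied in a fixed order.

**Lemma 2.** *Suppose a request is made for $v$ in $\mathrm{Force}(j)$. If $v$ has no program of size $\ell$, then $Km(v)\geqslant-\log\nu(v)+g-1$. Otherwise $|A(v)|\geqslant j\theta\,\nu(v)$.*

*Proof.* An advance adds at most $\theta D^2w\leqslant\ell/4$ to the measure of $F$. So for every project, at all times,

$$|F|\leqslant\theta D^4w,\qquad |L(v)|\leqslant4\theta D^4w,\tag{2}$$

and there are at most $4|F|/\ell\leqslant D$ heavy cells. Hence at least $r-D$ of the $r$ advances of $v$ are of type (b). Only its feeders and messengers reach $v$, so

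$$\tfrac12D^3w\leqslant(r-D)Dw\leqslant\nu(v)\leqslant rDw+(r+1)w\leqslant(1+2/D)D^3w.$$

In particular $\ell\leqslant2^{1-g}\nu(v)$, which gives the first claim.

Suppose $J$ is a program of size $\ell$ for $v$. It is not spoiled, so it is never crossed out. After it has become heavy, nothing inside it is added to $F$. Therefore $|J\cap F|\leqslant\ell/2$.

The sets added to $F$ come from different children of $v$, so they are disjoint. This gives $|F|\geqslant(r-D)\max(0,j-3)\theta Dw\geqslant(j-4)\theta D^3w$. Consequently

$$|A(v)|\geqslant|F|+\ell/2\geqslant(j+4)\theta D^3w\geqslant j\theta\,\nu(v).\qquad\square$$

The mass of a run, call, attempt or request is the mass of the particle that starts it.

**Lemma 3.** *In a run of game $g$, aborted or not, the masses of all calls of game $g$ sum to at most $B^{6D^3}$ times the mass of the run.*

*Proof.* Consider an attempt of $\mathrm{Build}(j,c+1)$ of mass $\mu$. Let $W$ be the total weight of the units that it receives. In each of the following cases, mass at least $\mu/B^4$ does not restart from this attempt.

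- The attempt is closed. Then messengers of mass at least $\mu/B^4$ have returned from $\mathrm{Build}(j,c+1)$.
- It is never closed, and $W\geqslant\mu$. Then the messengers of rank $c+1$ of the received units do not restart from it, and their mass is $W/B^2$.
- It is never closed, and $W<\mu$. Then only feeders of rank $c$, and particles that complete all $D^6$ calls, can restart. Their mass is at most $DW/B+W/D^6\leqslant\mu/2$.

Hence the masses of the attempts in a call sum to at most $B^4$ times its mass. In one attempt, a point takes part in at most $D^6+1$ direct calls. So each level of nesting multiplies the total mass of the calls by at most $B^5$. The nesting depth is at most $D(r+1)$, and $2B^{5D(r+1)}\leqslant B^{6D^3}$. □

Let $R(u)$ be the union of the cells in $[0,1)$ that meet $A(u)$, but meet no $A(x)$ with $x$ incomparable with $u$. Then $A(u)\subseteq R(u)$, and $R(v)\subseteq R(u)$ for $v\succeq u$. A vertex $u$ is *rich* for game $g$ if $|R(u)|\geqslant g^2\nu(u)$.

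**Lemma 4.** *The sets $R(u)$ and $R(u')$ are disjoint for incomparable $u,u'$. The mass that reaches an extension of a rich vertex is at most $g^{-2}$.*

*Proof.* Of two intersecting cells, one contains the other. The larger one would meet both $A(u)$ and $A(u')$, which is excluded. The second claim follows by summing over the minimal rich vertices. □

The main estimate says that little mass is lost by waiting.

**Lemma 5.** *In a run that is never aborted, consider an attempt that is never closed and whose root is not rich. Let $H$ be the mass that waits forever in the units that it receives and does not promote. Let $S$ be the mass that stays forever inside a call made by the attempt. Then $H\leqslant17S/D^4$.*

The proof is in the appendix.

*Proof of Theorem 2.* Choose $g_0$ with $\sum_{g\geqslant g_0}2g^{-2}\leqslant\varepsilon$, and let the initial particle start a run of game $g_0$.

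Let $E_g$ be the set of points that make a request that is never granted, in a run of game $g$ that is never aborted. Put $E_{g_0-1}=[0,1)$. The runs of game $g$ that are never aborted partition $E_{g-1}$.

By Lemma 3, almost every point of such a run takes part in only finitely many calls of game $g$. So almost every point of $E_{g-1}\setminus E_g$ either returns from $\mathrm{Force}(D)$, or waits forever in a unit that remains with an attempt that is never closed.

A point that returns has passed a rich vertex, by Lemma 2 and $D\theta=g^2$. So has a point that waits in an attempt with a rich root. By Lemma 4, these points have mass at most $g^{-2}$.

To the other attempts, Lemma 5 applies. For fixed $j,c$, the sets measured by $S$ are disjoint for different attempts of $\mathrm{Build}(j,c+1)$. Indeed, the calls made by such an attempt contain no attempt of the same kind. There are $Dr=D^3$ pairs $(j,c)$, so the remaining waiting mass is at most $17/D\leqslant g^{-2}$.

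It follows that $\bigcap_gE_g$ has measure at least $1-\varepsilon$. For a point of this set, the output has prefixes $v_{g_0}\prec v_{g_0+1}\prec\dots$ whose requests are never granted. The output is therefore infinite, and Lemma 2 and (1) give

$$\Delta(v_g)\geqslant g-O(1).\tag{3}$$

It remains to bound $bb(l(v_g))$. Let $\Sigma$ be the sum of the masses of all requests of game $g$, over all its runs. Each run of a game after the first is started by a request of the previous game. Applying Lemma 3 to the games $g_0,\dots,g$, whose parameters $D$ grow at least geometrically, gives $\Sigma\leqslant2^{O(D^3\log D)}$.

Given $g$ and $a=\lceil2^g\Sigma\rceil-1$, run the construction until the masses of the requests of game $g$ sum to more than $a2^{-g}$. Let $N_g$ be the largest binary length of a vertex used so far. Then

$$K(N_g)=O(D^3\log D)=O(8^gg^7).$$

The later requests of game $g$ have total mass at most $2^{-g}$. By the Borel–Cantelli lemma, almost every point of $\bigcap_gE_g$ has $l(v_g)\leqslant N_g$ for all large $g$. Thus $\log bb(l(v_g))\leqslant3g+O(\log g)$. Together with (3), this proves the theorem. □

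Since $\overline M$ dominates the distribution of the outputs, the sequences of Theorem 2 form a set of positive a priori probability. They cannot have full measure, because the error is bounded on sequences that are random for a computable measure. Theorem 2 and Lemma 1 also show that the order of magnitude in Theorem 1 is optimal.

**Corollary 2.**

$$\frac13\leqslant\limsup_{l(x)\to\infty}\frac{\Delta(x)}{\log k(x)}\leqslant3.$$

## Appendix: Proofs of Proposition 1 and Lemma 5

*Proof of Proposition 1.* Let $Z$ be the least power of two with $Z\geqslant k+8$. Cells are allocated in $[0,Z)$ and are scaled by $1/Z$ afterwards.

*Stores.* A *store* has a size, a location and a stock. The size is a power of two and never changes. The location is a string. The stock is a finite set of cells of pairwise different sizes, none larger than the store. At all times the stocks partition $[0,Z)$.

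Initially there is one store, the *depot*. It has size $Z$, holds $[0,Z)$, and is located at an extra vertex that counts as a proper prefix of every string. A point of $[0,Z)$ is located where its store is. Points will move only to extensions of their location. Therefore a monotone machine is obtained if a pair $(J,x)$ is enumerated only when all of $J$ is located at $x$.

In round $i$ there is an *order* $(x,s)$ for each $x$ with $P_i(x)>P_{i-1}(x)$. Its size $s$ is the largest power of two that does not exceed the increase. The orders of a round are handled by non-increasing size. An order $(x,s)$ is skipped if a store of size at least $s$ is located at some $y\succeq x$. Otherwise it is executed as follows.

1. Move to $x$ all stores of size at most $s$ that are located at prefixes of $x$. If none has size $s$, create an empty store of size $s$ at $x$.
2. If this store has no cell of size $s$, let the *supplier* be the smallest store at a prefix of $x$ that has a cell of size at least $s$. Take the smallest such cell of the supplier, and if necessary split it into cells of sizes $s,s,2s,4s,\dots$. Transfer one cell of size $s$, and leave the rest with the supplier.
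3. Enumerate $(J,x)$, where $J$ is the cell of size $s$ in the store of size $s$ at $x$.

Step 2 keeps the sizes within each stock different. The existence of a supplier is shown at the end. Two invariants hold.

**(I)** *Two stores with comparable locations have different sizes, and the smaller one is located at an extension of the location of the larger one.*

Indeed, after step 1 the stores at proper prefixes of $x$ are larger than $s$. The stores at proper extensions of $x$ are smaller than $s$, because the order was not skipped. By (I) before the step, they are also smaller than each moved store, and the moved stores have different sizes.

**(II)** *If a store of size $s$ other than the depot is located at $y$, then an order $(y,s')$ with $s'\geqslant s$ has been executed.*

So $s\leqslant P_i(y)$ during round $i$. Moreover, the string of a skipped order already has a large enough program.

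An executed order $(x,s)$ *enters* $z\preceq x$ if it moves a point from a proper prefix of $z$ to $x$. Three facts are needed.

- (i) The order moves measure at most $5s$. Indeed, the moved stores hold less than $2s+s+s/2+\dots$, and the supplier gives $s$.
- (ii) If it enters $z\prec x$, then directly afterwards each store at $z$ is larger than $s$ and holds measure less than $s$. Indeed, the smaller stores have left $z$. If a store remains at $z$, then by (I) no moved store came from a proper prefix of $z$. So the supplier is at a proper prefix of $z$, and is larger than the stores at $z$. By its choice, these hold only cells of different sizes below $s$.
- (iii) No earlier order of the same round entered $x$. Such an order would have left a store of size at least $s$ at an extension of $x$.

*The main bound.* Let $T(x)$ be the measure of the points located at extensions of $x$. It changes only when an order enters $x$. Put $\lambda_i=k+5+i2^{1-k}$. It is shown by induction on $i$ that, after any number of orders of round $i$,

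$$T(x)\leqslant\lambda_iP_i(x)\quad\text{for all }x.\tag{4}$$

For $i=0$ both sides vanish. Fix $x$ and a moment in round $i\geqslant1$. A finite tree of extensions of $x$ is defined, in which time runs backwards.

Let $o(x)$ be the last order of this round, up to the given moment, that entered $x$, if there is one. A string $z$ of the tree is *inner* if $o(z)$ exists and is an order for a proper extension of $z$. Otherwise it is a *leaf*. Both children $z'$ of an inner string $z$ belong to the tree. For them, $o(z')$ is the last order of this round, up to and including $o(z)$, that entered $z'$, if there is one.

Let $s(z)$ be the size of $o(z)$. Since larger orders come first,

$$s(z')\geqslant s(z)\quad\text{for }z'\succeq z,\text{ whenever both are defined.}\tag{5}$$

Let $T^*(z)$ be the value of $T(z)$ directly after $o(z)$, or at the start of the round if $o(z)$ does not exist. Then $T(x)=T^*(x)$. For inner $z$,

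$$T^*(z)=f(z)+T^*(z0)+T^*(z1),$$

where $f(z)$ is the measure held by the stores at $z$ directly after $o(z)$.

A leaf $z$ without an order has $T^*(z)\leqslant\lambda_{i-1}P_i(z)$ by induction. A leaf with an order has $o(z)=(z,s(z))$, so $P_i(z)\geqslant P_{i-1}(z)+s(z)$. By (i) and (iii),

$$T^*(z)\leqslant\lambda_{i-1}P_{i-1}(z)+5s(z)\leqslant\lambda_{i-1}P_i(z)-k\,s(z).\tag{6}$$

Call a store counted in $f(z)$ *near* if its size is at most $2^ks(z)$, and *far* otherwise. By (ii), each of them holds less than $s(z)$.

If $z$ is inner and $o(z)=(y,s)$, then this order enters every string between $z$ and $y$. So $y$ is a leaf with the same order. The near stores counted for this order lie on one path at one moment, and have sizes in $(s,2^ks]$. By (I) there are at most $k$ of them. They are therefore paid for by the last term of (6) at $y$.

A far store does not move during the rest of the round, because all later orders are smaller than it. So the far stores are distinct, and jointly satisfy (I). Let the *height* of a far store be the largest $h$ for which it is followed by a chain of $h$ far stores, each smaller than the previous one and located at an extension of its location.

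Consider a far store of size $\sigma$ and height $h$ at $z$, and let such a chain end at $z'$. By (5), $\sigma>2^{h+k}s(z')\geqslant2^{h+k}s(z)$. By (II), the store holds less than

$$s(z)<2^{-h-k}\sigma\leqslant2^{-h-k}P_i(z).$$

By (I), far stores of equal height have incomparable locations. Hence all far stores together hold at most $\sum_h2^{-h-k}P_i(x)=2^{1-k}P_i(x)$.

The leaves are pairwise incomparable extensions of $x$. Adding all contributions gives $T(x)\leqslant(\lambda_{i-1}+2^{1-k})P_i(x)$, which is (4).

By (4) for the empty string, before each order the depot holds measure at least $Z-(k+7)\geqslant1\geqslant s$. Its cells have different sizes, so one of them has size at least $s$. Hence a supplier always exists. Every order $(x,s)$ thus yields a program for $x$ of at most $\log(Z/s)$ bits, which gives the stated bound. □

*Proof of Lemma 5.* Let the attempt belong to $\mathrm{Build}(j,c+1)$. Let $u$ be its root, $\mu=\nu(u)$ its mass, and $W\leqslant D^6\mu$ the total weight of the units it receives. In a received unit of weight $V$, the feeders of rank $c$ have mass $DV/B$, and the particles of higher rank have mass at most $2V/B^2$.

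*Case 1: $W\leqslant D^6\mu/2$.* The mass that completes all $D^6$ calls is at most $W/D^6\leqslant\mu/2$. The particles that are waiting when their unit is received have mass at most $2DW/B\leqslant\mu/D^5$. All other points stay forever in one of the calls. Hence $S\geqslant\mu/4$ and $H\leqslant\mu/D^5$, which suffices.

*Case 2: $W>D^6\mu/2$.* Call a received project *good* if a cell of $L(v)$ is spoiled, or if it is fed in this attempt and satisfies the inequality in (b). The promoted units have weight less than $\mu/B^2$. In every other unit, less than a fraction $B^{-2}$ of the projects are good, since otherwise it would eventually be promoted. So

$$\text{the good projects have total weight at most }2W/B^2.\tag{7}$$

First it is shown that most units are fed. Consider the received projects $v$ that are not good and are never covered. For each of them let

$$U(v)=L(v)\setminus\bigcup\{L(z):z\succ v\text{ is received by the attempt}\}.$$

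Since $v$ is never covered, $|U(v)|\geqslant\theta w$, where $w$ is its weight. Since it is not good, $L(v)\subseteq R(v)\subseteq R(u)$. The sets $U(v)$ are pairwise disjoint, by definition for comparable projects and by Lemma 4 for incomparable ones.

As $|R(u)|<g^2\mu=\theta D\mu$, these projects have total weight at most $D\mu\leqslant2W/D^5$. They make up at least half of any unit that is neither fed nor promoted. So such units have total weight at most $4W/D^5$. This gives

$$H\leqslant\frac DB\cdot\frac{4W}{D^5}+\frac{2W}{B^2}.\tag{8}$$

It also shows that the fed units have weight at least $W/2$. The fed projects therefore have weight at least $W/(2B)$.

Now let $v$ be a fed project of weight $w$ that is not good. Then $|A(v^+)\setminus L(v)|\leqslant(j-3)\theta Dw$, and in particular $j\geqslant3$. Call $v$ *stalled* if $|A(v^+)|\leqslant(j-2)\theta Dw$, and *packed* otherwise.

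If $v$ is packed, then $|A(v^+)\cap L(v)|\geqslant\theta Dw$. It was covered when it was fed. So a part of $A(v^+)$ of measure at least $\theta w$ lies in the sets $L(z)$ of projects $z\succ v$ that were received before $v$ was fed. Such a $z$ is incomparable with the new child $v^+$. Therefore $z$ is good whenever $L(z)$ meets $A(v^+)$.

For a fixed $z$, the vertices $v^+$ that occur in this way branch off the path to $z$ at different places. Their sets $A(v^+)$ are thus disjoint. By (2) and (7), the total weight of the packed projects is at most

$$\frac1\theta\sum_{z\text{ good}}|L(z)|\leqslant\frac{8D^4W}{B^2}.$$

The stalled projects consequently have total weight at least

$$\frac W{2B}-\frac{(2+8D^4)W}{B^2}\geqslant\frac W{4B}.$$

Finally, let $v$ be stalled, and let $\rho$ be the mass of its feeders at $v^+$ that returns from $\mathrm{Force}(j-1)$. By Lemma 2, this mass has passed vertices $y\succeq v^+$ with $|A(y)|\geqslant(j-1)\theta\nu(y)$. Summing over the minimal such $y$ gives

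$$(j-1)\theta\rho\leqslant|A(v^+)|\leqslant(j-2)\theta Dw.$$

So mass $Dw-\rho\geqslant Dw/(j-1)\geqslant w$ stays in these calls forever. These masses are disjoint for different projects, and hence $S\geqslant W/(4B)$. With (8),

$$H\leqslant\Big(\frac{16}{D^4}+\frac8B\Big)S\leqslant\frac{17S}{D^4}.\qquad\square$$
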